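# The Price of Unknown Context Effects in Best Arm Identification

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study fixed-confidence identification of the arm with the larger marginalized mean in two-armed Gaussian bandits. The context distribution is known, and the rewards depend on $d$ context features through unknown slopes. Existing results give the leading term of the sample complexity. We characterize the attainable expected sample complexities up to $o(1)$ samples as the error level vanishes, through a lower bound for all strategies and a matching algorithm. Not knowing the slopes costs exactly $d$ samples in the worst case. If $d\le2$, a strategy that pays less than $d$ somewhere must pay more elsewhere. If $d\ge3$, a James–Stein correction of the stopping threshold pays less than $d$ at every value of the local parameter. We also determine the largest possible saving up to a term of order $\log d$. For finite contexts, the transition lies between three and four contexts. In this model, these results answer a question of Kato and Ariu.

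## 1 Introduction

This paper concerns best-arm identification (BAI) when contexts are observed but their effect on the rewards must be learned. Kato and Ariu (2021) defined the best arm through the mean reward marginalized over contexts. They gave a lower bound of the form $T^\star\log(1/\delta)$ and algorithms that match it to first order. In their Gaussian settings, $T^\star$ has the same form whether the context effects are known (their Section 3) or unknown (their Section 6.3). First-order theory therefore cannot say what learning these effects costs. They closed by asking how contextual BAI is related to James–Stein shrinkage. We show that the two questions have a common answer.

The setting is as follows. In round $t$, an agent sees a context $X_t$, drawn i.i.d. from a known distribution $\zeta$. It then selects $A_t\in\{1,2\}$ and receives

$$R_t\sim\mathcal N\big(\mu_{A_t}+\beta_{A_t}^\top\phi_t,\ \sigma_{A_t}^2\big),\qquad \phi_t=\phi(X_t)\in\mathbb R^d .$$

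The feature map $\phi$ and $\sigma_1,\sigma_2>0$ are known. The vector $\phi_t$ is sub-Gaussian, with mean zero and identity covariance. The vectors $b_a=(\mu_a,\beta_a)\in\mathbb R^{d+1}$ are unknown, and $\mu_a$ is the marginalized mean of arm $a$.

The model covers Gaussian contexts with unknown slopes. It also covers finite contexts with arbitrary conditional means: take $d=|\mathcal X|-1$ and let $\phi$ be an orthonormal basis of the centered functions on $\mathcal X$.

**Definition 1.1.** A possibly randomized strategy with stopping time $\tau$ and recommendation $\hat a$ is *$\delta$-PAC* if, whenever $\mu_1\ne\mu_2$, it stops almost surely and errs with probability at most $\delta$.

Put $L=\log(1/\delta)$. We use the coordinates

$$(\theta,\eta)=\frac{b_1-b_2}{\sigma_1+\sigma_2},\qquad m=\frac{\sigma_2b_1+\sigma_1b_2}{(\sigma_1+\sigma_2)\sqrt{\sigma_1\sigma_2}},\qquad h=\sqrt{2L}\,\eta .$$

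Here $\theta\in\mathbb R$ is the standardized gap, and $T^\star=T^\star(\theta)=2/\theta^2$. The vector $m$ is a baseline shared by the arms. The local parameter $h\in\mathbb R^d$ measures how the treatment effect varies with the context, on the scale at which this variation can be detected. We write $\mathbb E_{\theta,h,m}$ for expectations. All limits are as $\delta\to0$ with $d$ fixed.

**Main results.** First, we prove that every family of $\delta$-PAC strategies is dominated by a feasible point of an explicit Gaussian problem (Theorem 2.2). Then, we show that every feasible point can be attained (Corollary 3.3).

Finally, we analyze the Gaussian problem. Relative to an agent that knows the slopes, the minimax price is $d$ samples. This price can be uniformly improved if and only if $d\ge3$ (Theorems 4.1 and 4.2). When the treatment effect is constant, shrinkage lowers it to

$$d-(d-2)\frac{\log(1+\theta^2)}{\theta^2},$$

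which tends to $2$ for small gaps. On average over gaps, no strategy improves on this by more than $O(\log d)$ (Theorem 4.3).

**Organization.** Section 2 gives the lower bound and Section 3 the algorithm. Section 4 treats shrinkage. The proofs are in the appendices.

**Related work.** First-order optimal BAI goes back to Kaufmann et al. (2016) and Garivier and Kaufmann (2016). Degenne and Serré (2026) give the leading constant in general dominated models. Russac et al. (2021) and Cho and Kallus (2026) use contexts, the latter with asymptotic error control. These optimality results leave an error $o(L)$.

Expansions to $o(1)$ are classical for sequential tests of a *simple* null (Pollak and Siegmund, 1975; Lorden, 1977). The closest optimality result is that of Fellouris and Tartakovsky (2012), who found a mixture test that is minimax up to $o(1)$ in one-parameter families. Our benchmark (1) comes from this literature, and our error calculation uses the method of Woodroofe (1978). Our null is composite, and Section 4 describes the effects of its nuisance parameter.

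Brown (1990) showed that shrinking regression slopes can improve the fixed-sample estimation of an intercept when the design distribution is known. Wang (1999) extended this to confidence estimation. Brown's mechanism also underlies our improvement. Our Gaussian problem asks for log-optimal e-variables (Grünwald et al., 2024) and is closely related to predictive density estimation. From that subject we borrow the harmonic-prior construction (Komaki, 2001; George et al., 2006) and the use of Blyth's method (Brown et al., 2008).

## 2 General Lower Bound

Fix an open interval $I$ of gaps with compact closure in $(0,\infty)$. Negative gaps are symmetric. Fix also a probability density $f$ on $I$ with $\log f$ Lipschitz. It describes how a reference strategy divides its error probability among the gaps.

Let $S_j$ be a random walk with $\mathcal N(\theta^2/2,\theta^2)$ steps, and let $O$ have the limiting law of its overshoot over a high level. Set $\rho(\theta)=\mathbb E O$ and $\nu(\theta)=\mathbb Ee^{-O}$. The benchmark is

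$$n_f(\theta,\delta)=T^\star\Big[L+\frac12\log\frac{T^\star L}{2\pi e}+\log\frac{\nu(\theta)}{f(\theta)}+\rho(\theta)\Big].\tag{1}$$

Known slopes can be subtracted from the rewards, which gives the case $d=0$ of our results. In that case $n_f$ is attainable, and it cannot be lowered at some gaps without being raised at others.

Throughout, $U$ and $\xi$ are independent standard Gaussian vectors in $\mathbb R^d$.

**Definition 2.1.** A *correction* is a measurable function $g:I\times\mathbb R^d\times\mathbb R^d\to[0,\infty)$ such that

$$\int_I f(\theta)\,\mathbb E\,g(\theta,U,h+\theta\xi)\,d\theta\le1\qquad\text{for all }h\in\mathbb R^d.\tag{2}$$

Its *gain* is $\Gamma_g(\theta,h)=\mathbb E\log g(\theta,U,h+\theta\xi+\theta^2U)$.

The vector $U$ represents the chance imbalance of the observed contexts. The last argument of $g$ represents the estimate of $h$ computed as if the arms were tied. When they are not tied, the imbalance shifts this estimate by $\theta^2U$.

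**Theorem 2.2.** *Fix $m$, a sequence $\delta\to0$, and a $\delta$-PAC strategy for each $\delta$. There are a subsequence and a correction $g$ such that, for every $h$ and every nonnegative $k\in C_c(I)$,*

$$\liminf\int_I k(\theta)\big(\mathbb E_{\theta,h,m}[\tau]-n_f(\theta,\delta)\big)\,d\theta\ \ge\ \int_I k(\theta)\big(d-T^\star\Gamma_g(\theta,h)\big)\,d\theta$$

*along the subsequence.*

Here $C_c$ denotes the continuous functions with compact support. The theorem allows any adaptive sampling rule, and one $g$ serves all $h$. Appendix B contains the proof.

## 3 Corrected Likelihood Ratio Algorithm

Call a correction *regular* if $\log g$ is locally Lipschitz and, for some $C$, satisfies $|\log g|+|\nabla\log g|\le C(1+|u|)$ at almost every $(\theta,u,w)$. The algorithm takes a regular correction as input.

### 3.1 Sampling Rule

Let $\alpha=\sigma_1/(\sigma_1+\sigma_2)$ and $a=1/(2d+6)$. During the epoch $2^j\le t<2^{j+1}$, partition $\mathbb R^d$ into cubes of side $2^{-ja}$. If $\phi_t$ is the $i$-th visit to its cube in this epoch, pull arm 1 when $\lceil\alpha i\rceil>\lceil\alpha(i-1)\rceil$, and arm 2 otherwise. This is the $\alpha$-elimination schedule of Kaufmann et al. (2016), run separately in each cube.

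### 3.2 Threshold in the Stopping Rule

The algorithm does not stop until the least squares estimates $\hat\theta_t,\hat\eta_t,\hat m_t$ are unique. Let $1/J_t$ be the variance of $\hat\theta_t$ given the contexts. The generalized likelihood ratio statistic is $Z(t)=J_t\hat\theta_t^2/2$. Define

$$\theta_t=\sqrt{2L/t},\qquad U_t=t^{-1/2}\sum_{s\le t}\phi_s,\qquad W_t=\operatorname{sgn}(\hat\theta_t)\sqrt{2L}\,\hat\eta_t+\theta_t^2U_t .$$

For $\theta_t\in I$ and a constant $\kappa_\delta\in[0,1]$, let

$$\ell_t=L+\frac12\log\frac t{2\pi}+\log\frac{\nu(\theta_t)}{f(\theta_t)}+\kappa_\delta .$$

The algorithm stops as soon as one of the following holds:

- **(A)** $\theta_t\in I$ and $Z(t)\ge\ell_t-\log g(\theta_t,U_t,W_t)$;
- **(B)** $\dfrac{J_t}{1+J_t}Z(t)\ge L+\log(2+L)+\dfrac12\log(1+J_t)$.

It recommends arm 1 if $\hat\theta_t>0$, and arm 2 otherwise. Rule (B) is the mixture boundary of Robbins (1970), and it takes care of gaps outside $I$.

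**Theorem 3.1.** *For every regular correction, one can choose $\kappa_\delta\to0$ so that the algorithm is $\delta$-PAC for all sufficiently small $\delta$.*

The guarantee covers the whole model, with no restriction on $\theta$, $\eta$ or $m$. For larger $\delta$, rule (B) alone is $\delta$-PAC. See Appendix C.2 for the proof.

### 3.3 Sample Complexity Analysis

**Theorem 3.2.** *On every instance, $\limsup\mathbb E[\tau]/L\le T^\star$. For $\theta\in I$ and all $h,m$,*

$$\mathbb E_{\theta,h,m}[\tau]\le n_f(\theta,\delta)+d-T^\star\Gamma_g(\theta,h)+\operatorname{err}_\delta(\theta).$$

*The error does not depend on $(h,m)$ and tends to zero for each $\theta\in I$. On compact subsets of $I$, it is uniformly bounded for small $\delta$.*

Call a continuous function $r:I\times\mathbb R^d\to\mathbb R$ an *attainable price* if some $\delta$-PAC family satisfies

$$\limsup_{\delta\to0}\int_Ik(\theta)\big(\mathbb E_{\theta,h,m}[\tau]-n_f(\theta,\delta)-r(\theta,h)\big)\,d\theta\le0$$

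for all $h$, all $m$ and all nonnegative $k\in C_c(I)$. The local average over $\theta$ discounts strategies tuned to isolated gaps.

**Corollary 3.3.** *A price $r$ is attainable if and only if there is a correction $g$ such that, for every $h$,*

$$r(\theta,h)\ge d-T^\star\Gamma_g(\theta,h)\quad\text{for almost every }\theta\in I.$$

The proofs are in Appendices C.3 and C.4.

## 4 Efficiency Gain from Shrinkage

The choice $g\equiv1$ gives a deterministic threshold and the constant price $d$.

**Theorem 4.1.** *Every attainable price satisfies $\sup r\ge d$. If $d\le2$, then $r\equiv d$ is the only attainable price with $r\le d$.*

**Theorem 4.2.** *Let $d\ge3$. The algorithm of Section 3 attains each of the following prices, and each is strictly below $d$ at every $(\theta,h)$.*

1. *The price*
$$r(\theta,h)=\frac{\mathcal R\big(h/\sqrt{\theta^2+\theta^4}\big)+d\theta^2}{1+\theta^2},$$
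*where $\mathcal R(x)$ is the quadratic risk of the positive-part James–Stein estimator under $\mathcal N(x,\mathrm{Id})$.*
2. *A price with $r(\theta,0)=d-(d-2)\theta^{-2}\log(1+\theta^2)$.*

The first formula gives the relation that Kato and Ariu asked about: for small gaps, one unit of James–Stein risk is one sample. The improvement is local, as it is in estimation. However, $m$ is unrestricted, so $h=0$ includes arbitrarily strong context effects shared by the two arms.

**Theorem 4.3.** *There is a constant $C_I$, depending only on $I$, such that for $d\ge1$, every attainable price $r$ and every $h$,*

$$\int_If(\theta)\,\theta^2\big(d-r(\theta,h)\big)\,d\theta\le d\int_If(\theta)\log(1+\theta^2)\,d\theta+\log d+C_I .$$

At $h=0$, the second price in Theorem 4.2 makes the left side equal to $(d-2)\int f\log(1+\theta^2)$. Thus, even a strategy designed for the true $h$ saves only $O(\log d)$ more in this average. Appendix D proves the three theorems.

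## 5 Conclusion

We characterized the sample complexity of two-armed Gaussian contextual BAI up to a vanishing number of samples. With at most three contexts, a calibrated deterministic threshold cannot be uniformly improved. With four or more, shrinkage improves it. The results assume known variances, a known context distribution and fixed $d$, and they give no rate for $\kappa_\delta$. More arms and non-Gaussian rewards remain open.

## A Notation and Preliminaries

**Regression form.** Let $\psi_t=(1,\phi_t)$. Set $(Y_t,e_t)=(R_t/\sigma_1,\sqrt{\sigma_2/\sigma_1})$ if $A_t=1$, and $(Y_t,e_t)=(-R_t/\sigma_2,-\sqrt{\sigma_1/\sigma_2})$ if $A_t=2$. Under any sampling rule,

$$Y_t=\theta+\eta^\top\phi_t+e_t\,m^\top\psi_t+\varepsilon_t,\tag{3}$$

where $\varepsilon_t\sim\mathcal N(0,1)$ is independent of $X_t$, $A_t$ and the past. We let sampling continue after $\tau$. Define

$$S_t=\sum_{s\le t}\Big(\theta\varepsilon_s+\frac{\theta^2}2\Big),\qquad\chi_t=t^{-1/2}\sum_{s\le t}\varepsilon_s,\qquad\xi_t=t^{-1/2}\sum_{s\le t}\phi_s\varepsilon_s,$$

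and put $n=T^\star L$, $n_0=\lfloor n-L^{2/3}\rfloor$ and $n_1=\lceil n+L^{2/3}\rceil$.

**Orders of magnitude.** An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(L^{-j})$ for every $j$. We write $\Xi=\tilde O(L^c)$ if $|\Xi|\le L^{c+\kappa}$ w.o.p. for every $\kappa>0$. The same notation is used with $t$ in place of $L$. Such bounds survive polynomially many union bounds.

By Rosenthal's and Markov's inequalities, $(\chi_t,U_t,\xi_t)=\tilde O(1)$ for $t$ of order $L$. This vector changes by $\tilde O(L^{-1/6})$ over $O(L^{2/3})$ rounds. It converges in law to a standard Gaussian vector. Sub-Gaussianity gives $\sup_t\mathbb E\exp(c|U_t|^2)<\infty$ for some $c>0$.

**Densities.** On $\mathcal Z=I\times\mathbb R^{2d}$, let $q_h$ and $p_h$ be the densities of $(\theta,U,h+\theta\xi)$ and $(\theta,U,h+\theta\xi+\theta^2U)$, respectively, when $\theta\sim f$. Condition (2) reads $\int gq_h\le1$. Given $\theta$, the $p_h$-mean of $\log(p_h/q_h)$ is $\theta^2d/2=d/T^\star$. Since $\log g\le gq_h/p_h+\log(p_h/q_h)$, the positive part of $\log g$ is $p_h$-integrable. Hence the gain is well defined for almost every $\theta$.

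**Random walk facts.** We use three classical results.

**(R1)** The overshoot $O_b$ of $S$ over $b\ge0$ satisfies $\mathbb EO_b\le C$, uniformly in $b$ and $\theta\in I$ (Lorden, 1970). As $b\to\infty$, we have $\mathbb EO_b\to\rho$ and $\mathbb Ee^{-O_b}\to\nu$, where

$$\rho=1+\frac{\theta^2}4-\sum_{j\ge1}\frac{\mathbb ES_j^-}j,\qquad\nu=\frac2{\theta^2}\exp\Big(-2\sum_{j\ge1}\frac{\Phi(-\theta\sqrt j/2)}j\Big)$$

and $\Phi$ is the standard normal distribution function (Woodroofe, 1982, Chapters 2–3). Both functions are smooth for $\theta>0$.

**(R2)** The limit $O$ has density $T^\star\,\mathbb P(\min_{j\ge1}S_j>x)$ on $x>0$ (Woodroofe, 1982, Chapter 2). Consequently, $\mathbb E(1-e^{-\min_{j\ge1}S_j})^+=\nu/T^\star$.

**(R3)** Let $V(y)=\inf\mathbb E[y+S_{\tau'}+e^{-y-S_{\tau'}}]$, the infimum being over integrable stopping times $\tau'\ge0$. By Wald's identities, this is the Bayes problem for a one-sided test of simple hypotheses. It is solved by stopping when $y+S_j\ge\log\nu$ (Lorden, 1977; see also Fellouris and Tartakovsky, 2012, Section 2.1). Together with (R1) and the Bellman inequality, this gives

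$$1\le V(y)\le\min\{y+e^{-y},\,C+y^+\},\qquad V(y)\le\mathbb EV(y+S_1),\qquad\lim_{y\to-\infty}V(y)=1+\log\nu+\rho .$$

## B Proof of Theorem 2.2

We drop $m$ from the notation. Put

$$Y_t^\circ=Y_t-e_tm^\top\psi_t,\qquad\Sigma_t=\frac1t\sum_{s\le t}\phi_s\phi_s^\top,\qquad W_t^\circ=\frac{\theta_t}{\sqrt t}\sum_{s\le t}\phi_sY_s^\circ .$$

Under $\mathbb P_{\theta,h}$, we have $W_t^\circ=\Sigma_th+\theta_t\xi_t+\theta_t\theta U_t$.

**Step 1: extracting the correction.** For $\theta<0$, we have $\mathbb P_{\theta,h}(\tau\le t,\hat a=1)\le\delta$. Letting $\theta\uparrow0$ and then $t\to\infty$ gives

$$\mathbb P_{0,h}(\tau<\infty,\hat a=1)\le\delta.\tag{4}$$

Let $\mathcal E=\{\tau<\infty,\ \hat a=1,\ \theta_\tau\in I,\ \|\Sigma_\tau-\mathrm{Id}\|\le L^{-1/4}\}$. Define a measure on $\mathcal Z$ by

$$\omega_{\delta,h}(\cdot)=\delta^{-1}\,\mathbb P_{0,h}\big(\mathcal E,\ (\theta_\tau,U_\tau,W^\circ_\tau)\in\cdot\big).$$

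Its mass is at most one by (4). By (3), the likelihood ratio of $\mathbb P_{0,h}$ to $\mathbb P_{0,0}$ at time $\tau$ is

$$\exp\big\{(h^\top W^\circ_\tau-h^\top\Sigma_\tau h/2)/\theta_\tau^2\big\}.$$

On $\mathcal E$, this equals $(1+O(L^{-1/4}))\,(q_h/q_0)(\theta_\tau,U_\tau,W_\tau^\circ)$.

Choose a subsequence along which $\omega_{\delta,0}$ converges vaguely to a measure $\omega_0$. Then, for every $h$, $\omega_{\delta,h}$ converges vaguely to $\omega_h=(q_h/q_0)\omega_0$, whose mass is at most one. Write the absolutely continuous part of $\omega_0$ as $gq_0$. That of $\omega_h$ is then $gq_h$, so $g$ is a correction.

**Step 2: a bound for each gap.** Fix $h$, $k$, a number $\kappa>0$ and a nonnegative $c_0\in C_c(\mathcal Z)$. Let $c=c_0+\kappa$. For $\theta\in\operatorname{supp}k$, work under $\mathbb P_{\theta,h}$ and set

$$H=L+\frac12\log\frac n{2\pi}-\frac{\chi_{n_0}^2}2+\log\frac{c(\theta,U_{n_0},W^\circ_{n_0})}{f(\theta)},\qquad\tau'=(\tau\vee n_0)\wedge n_1 .$$

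Note that $H=L+\tilde O(1)$. Let $\mathcal G$ be the event on which all of the following hold:

- $\hat a=1$, $\tau>n_0$ and $S_{n_1}-H\ge\sqrt L$;
- $\|\Sigma_t-\mathrm{Id}\|\le L^{-1/4}$ for all $t\in[n_0,n_1]$;
- $(\chi_t^2,U_t,W_t^\circ)$ varies by at most $L^{-1/7}$ on $[n_0,n_1]$.

This event holds w.o.p., uniformly in $\theta\in\operatorname{supp}k$. Only the condition $\tau>n_0$ needs an argument. By (4) and a change of measure,

$$\mathbb P_{\theta,h}(\tau\le n_0,\hat a=1)\le\mathbb P\Big(\max_{t\le n_0}S_t>L-L^{3/5}\Big)+e^{-L^{3/5}},$$

and both terms decay faster than every power of $L$.

By (R3), $V(S_t-H)$ is a submartingale for $t\ge n_0$. Apply optional stopping at $\tau'$. Then use $V(y)\le y+e^{-y}$ on $\mathcal G$, and $V(y)\le y+C+|y|$ off $\mathcal G$. The terms from $\mathcal G^c$ vanish by Cauchy–Schwarz. On $\mathcal G\cap\{\tau>n_1\}$, the exponential term is at most $e^{-\sqrt L}$. Therefore,

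$$\mathbb EV(S_{n_0}-H)\le\mathbb ES_{\tau'}-\mathbb EH+Q_\delta(\theta)+o(1),\qquad Q_\delta(\theta):=\mathbb E\big[e^{H-S_\tau};\mathcal G,\tau\le n_1\big].$$

Wald's identity gives $T^\star\mathbb ES_{\tau'}=\mathbb E\tau'\le\mathbb E\tau+o(1)$. Moreover, $S_{n_0}-H\to-\infty$ in probability. Using (R3), and the central limit theorem for $\mathbb EH$, we obtain

$$\liminf\Big\{\frac{\mathbb E\tau-n_f}{T^\star}+Q_\delta(\theta)\Big\}\ge1+\mathbb E\log c(\theta,U,h+\theta\xi+\theta^2U).\tag{5}$$

Since $V\ge1$ and $c\ge\kappa$, the expression in braces is bounded below uniformly on $\operatorname{supp}k$.

**Step 3: integrating over gaps.** Let $\Lambda_t$ be the integral, over $\theta'\in\mathbb R$, of the time-$t$ likelihood ratio of $\mathbb P_{\theta',h}$ to $\mathbb P_{0,h}$. For any $\Xi\ge0$ determined at time $\tau$, Tonelli's theorem gives

$$\mathbb E_{0,h}[\Xi;\tau<\infty]=\int_{\mathbb R}\mathbb E_{\theta,h}[\Xi/\Lambda_\tau;\tau<\infty]\,d\theta .$$

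Under $\mathbb P_{\theta,h}$, a Gaussian integral shows that $\Lambda_t=\sqrt{2\pi/t}\,\exp(S_t+\chi_t^2/2)$.

For large $L$, the event $\mathcal G\cap\{\tau\le n_1\}$ is contained in $\mathcal E$. On it, the uniform continuity of $kc$ yields

$$k(\theta)f(\theta)e^{H-S_\tau}\le(1+o(1))\,\frac{(kc+\kappa)(\theta_\tau,U_\tau,W_\tau^\circ)}{\delta\Lambda_\tau}.$$

Hence $\int kfQ_\delta\,d\theta\le(1+o(1))\int(kc+\kappa)\,d\omega_{\delta,h}$. Combining this with (5), Fatou's lemma and vague convergence, we get

$$\liminf\int kf\,\frac{\mathbb E\tau-n_f}{T^\star}\,d\theta\ge\int k\big(1+\log(c_0+\kappa)\big)p_h-\int kc_0\,d\omega_h-\kappa(1+\|k\|_\infty).\tag{6}$$

**Step 4: optimizing the test function.** The right side of (6) is continuous in $c_0\ge0$ for the norm of $L^1(p_h+\omega_h)$. So (6) extends to all bounded measurable $c_0\ge0$.

Take $c_0=0$ on a Lebesgue-null set that carries the singular part of $\omega_h$. Elsewhere, take $c_0=\min\{p_h/(gq_h),N\}$. Then $\int kc_0\,d\omega_h\le\int kp_h$. Let $\kappa\to0$ and then $N\to\infty$. The negative part of $\log(p_h/(gq_h))$ is at most $gq_h/p_h$, so monotone convergence applies. The left side of (6) is thus at least

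$$\int kp_h\log\frac{p_h}{gq_h}=\int kf\Big(\frac d{T^\star}-\Gamma_g\Big)\,d\theta .$$

Replacing $k$ by $kT^\star/f$ completes the proof. ∎

## C Proofs of Results in Section 3

### C.1 Expansion of the Statistics

Let $z_s=(\phi_s,e_s\psi_s)$ and $G_t=\sum_{s\le t}z_sz_s^\top$. Set $\lambda_t=G_t^{-1}\sum_{s\le t}z_s$, and let $r_t=(1-\lambda_t^\top z_s)_{s\le t}$ be the residual of the constant regressor. Least squares in (3) gives

$$J_t=|r_t|^2,\qquad J_t\hat\theta_t=\theta J_t+N_t,\qquad N_t:=\langle r_t,\varepsilon\rangle .$$

The sampling rule ignores rewards. Therefore $J_t$, $\lambda_t$, $N_t$ and $\hat\eta_t-\eta$ are functions of the contexts and the noise alone.

**Lemma C.1.** *The design has full rank w.o.p. Moreover, up to errors $\tilde O(t^{-a})$,*

$$\sqrt t\,\lambda_t=(U_t,0),\qquad J_t=t-|U_t|^2,\qquad N_t=\sqrt t\,\chi_t-U_t^\top\xi_t,\qquad\sqrt t\,(\hat\eta_t-\eta)=\xi_t .$$

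*Proof.* We first show that

$$\sum_{s\le t}e_s\psi_s\psi_s^\top=\tilde O(t^{1/2-a}).\tag{7}$$

Condition on the sequence of visited cubes. This fixes every $e_s$ and leaves the $\phi_s$ independent. W.o.p., all these cubes lie within distance $\log t+\sqrt d$ of the origin.

Split $\psi_s\psi_s^\top$ into its conditional mean and a centered remainder. Since $\alpha\sqrt{\sigma_2/\sigma_1}=(1-\alpha)\sqrt{\sigma_1/\sigma_2}$, the sum of $e_s$ over one cube in one epoch is bounded. The means therefore contribute $\tilde O(t^{ad})$, and $ad\le1/2-a$. The $s$-th remainder is $O(s^{-a}\log t)$, so Hoeffding's inequality gives (7).

The two values of $e_s$ have product $-1$, so $e_s^2-1$ is a constant multiple of $e_s$. Thus (7) implies

$$G_t=t\,\mathrm{Id}+\tilde O(\sqrt t),\qquad t^{-1/2}\sum_{s\le t} z_s=(U_t,0)+\tilde O(t^{-a}).$$

The Gram matrix of $(1,z_s)$ is then also $t\,\mathrm{Id}+\tilde O(\sqrt t)$. In addition, $\sum z_s\varepsilon_s=\tilde O(\sqrt t)$, because this sum is Gaussian given the contexts. Substitute these bounds into $J_t=t-\lambda_t^\top\sum z_s$, into $N_t=\sum\varepsilon_s-\lambda_t^\top\sum z_s\varepsilon_s$, and into the normal equations. ∎

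For bounded $\theta$ and $t$ of order $L$, it follows that

$$Z(t)=S_t+D_t+\tilde O(L^{-a}),\qquad D_t:=\frac{\chi_t^2}2-\theta U_t^\top\xi_t-\frac{\theta^2|U_t|^2}2,\tag{8}$$

$$W_t=h+\theta_t\xi_t+\theta_t^2U_t+\tilde O(L^{-a})\qquad\text{when }\hat\theta_t>0.\tag{9}$$

The remainders are bounded by functions of the contexts and the noise alone. Hence (8) and (9) hold simultaneously for all bounded $\theta$ and all $h,m$. In particular, we may substitute random parameter values.

### C.2 Proof of Theorem 3.1

Replacing $Y$ by $-Y$ preserves the stopping time and reverses the recommendation. It therefore suffices to bound the error for $\theta<0$. Almost sure stopping is shown in C.3.

**Rule (B).** For $s\le t$, pad $r_s$ with zeros. It is orthogonal to the regressors $z$, so $\langle r_s,r_t\rangle=\langle r_s,1\rangle=J_s$. Given the contexts, $(N_t)$ is therefore a Brownian motion observed at the times $J_t$.

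If (B) holds with $\hat\theta_t>0$, then $N_t\ge J_t\hat\theta_t>0$. The mean-one martingale $(1+J_t)^{-1/2}\exp\{N_t^2/(2+2J_t)\}$ is then at least $(2+L)/\delta$. By Ville's inequality, this has probability at most $\delta/(2+L)$.

**Rule (A).** Let $\tau_A$ be the first time at which (A) holds with $\hat\theta_t>0$. For fixed contexts and noise, increasing $\theta$ increases $\hat\theta_t$ and leaves $\hat\eta_t$ unchanged. So $\mathbb P(\tau_A<\infty)$ is nondecreasing in $\theta$. We prove that

$$\mathbb P_{0,h,m}(\tau_A<\infty)\le\delta e^{-\kappa_\delta}(1+o(1))\tag{10}$$

uniformly in $h$, $m$ and $\kappa_\delta\in[0,1]$. If $\kappa_\delta\to0$ slowly enough, the two error probabilities then sum to at most $\delta$.

Fix $t$ with $\theta_t\in I$. Given full-rank contexts, $\sqrt{J_t}\hat\theta_t$ is standard normal under $\theta=0$. Consider the probability of $\{\tau_A=t\}$ given the contexts and given that $\hat\theta_t=y:=\sqrt{2(\ell_t+x)/J_t}$. Let $P_t(x)$ be its average over the contexts, counting rank-deficient designs as zero. A change of variables gives

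$$\mathbb P(\tau_A=t)=\frac{e^{-\ell_t}}{\sqrt{4\pi\ell_t}}\int_{-\ell_t}^\infty\frac{e^{-x}P_t(x)}{\sqrt{1+x/\ell_t}}\,dx,\qquad\frac{e^{-\ell_t}}{\sqrt{4\pi\ell_t}}=(1+o(1))\frac{\delta e^{-\kappa_\delta}f(\theta_t)}{\nu(\theta_t)\,\theta_t\,t}.\tag{11}$$

By regularity, $P_t(x)\le\mathbb P(C(1+|U_t|)\ge-x)\le C'e^{-c(x^-)^2}$. Hence the integral in (11) is uniformly bounded. Its part outside a large compact set of $x$ is uniformly small.

Now let $x$ be bounded and fix an integer $K$. The first $K$ times with $\theta_t\in I$ contribute $O(K\delta/L)$, so we may assume $\theta_{t-K}\in I$. Given $\hat\theta_t=y$, the noise has the law of $\tilde\varepsilon+\theta'r_t$. Here $\tilde\varepsilon$ is standard Gaussian and independent of the contexts, and $\theta'=y-\langle r_t,\tilde\varepsilon\rangle/J_t$.

The data up to time $t$ are thus those of model (3) with noise $\tilde\varepsilon$, gap $\theta'$ and remaining parameters $(\eta,m)-\theta'\lambda_t$. By Lemma C.1, the gap and the local parameter are

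$$\theta'=\theta_t+\tilde O(L^{-1/2}),\qquad h'=h-\theta_t^2U_t+\tilde O(L^{-a}).$$

Let tildes denote quantities built from $\tilde\varepsilon$, and set

$$\gamma=\log g(\theta_t,U_{t-K},h+\theta_t\tilde\xi_{t-K}),\qquad\bar S_j=\sum_{i=t-j+1}^t\Big(\theta_t\tilde\varepsilon_i+\frac{\theta_t^2}2\Big).$$

Apply (8) and (9) for $0\le j\le K$. W.o.p., $\hat\theta_{t-j}>0$. Up to errors $\tilde O(L^{-a})$, the threshold of (A) at time $t-j$ is $\ell_t-\gamma$, and $Z(t-j)=\ell_t+x-\bar S_j$. Writing $\underline S_K=\min_{1\le j\le K}\bar S_j$, we find that for every $\kappa>0$,

$$P_t(x)\le\mathbb P(-\kappa\le x+\gamma\le\underline S_K+\kappa)+o(1).$$

The variables $\gamma$ and $\underline S_K$ are independent. So the integral in (11) is at most

$$\mathbb Ee^\gamma\cdot\mathbb E\big(e^\kappa-e^{-\underline S_K-\kappa}\big)^++o(1).$$

Put $\bar g(\theta,h)=\mathbb Eg(\theta,U,h+\theta\xi)$. The functions $(u,\xi)\mapsto g(\theta,u,h+\theta\xi)$ are locally equicontinuous and bounded by $e^{C(1+|u|)}$. The central limit theorem and uniform integrability therefore give $\mathbb Ee^\gamma=\bar g(\theta_t,h)+o(1)$, uniformly in $t$ and $h$.

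As $\kappa\to0$ and $K\to\infty$, the second factor tends to $\nu(\theta_t)\theta_t^2/2$ by (R2). This convergence is uniform on the closure of $I$ by Dini's theorem. Summing (11) gives

$$\mathbb P(\tau_A<\infty)\le\delta e^{-\kappa_\delta}\Big(\sum_{t:\,\theta_t\in I}\frac{\theta_t}{2t}f(\theta_t)\,\bar g(\theta_t,h)+o(1)\Big).$$

We have $\theta_t-\theta_{t+1}\sim\theta_t/(2t)$. Also, $f\bar g$ is bounded and Lipschitz in $\theta$, uniformly in $h$. The sum is therefore $\int_If\bar g\,d\theta+o(1)$, and (2) proves (10). ∎

### C.3 Proof of Theorem 3.2

Fix $\theta\ne0$ and $\kappa>0$. By Lemma C.1, rule (B) holds at time $t$ with probability $1-O(t^{-j})$, for every $j$, once $t\ge(1+\kappa)T^\star L$. This gives $\tau<\infty$ almost surely, the first-order claim, and $\mathbb E\tau^2=O(L^2)$.

For $\theta\in I$, define

$$H=L+\frac12\log\frac n{2\pi}+\log\frac{\nu(\theta)}{f(\theta)}-D_{n_0}-\log g(\theta,U_{n_0},h+\theta\xi_{n_0}+\theta^2U_{n_0})+\kappa_\delta+L^{-a/2}.$$

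Let $\tau'$ be the first $t\ge n_0$ with $S_t\ge H$. Since $H=L+\tilde O(1)$, w.o.p. we have $H-S_{n_0}\ge\sqrt L$ and $\tau'\le n_1$.

By (8), (9) and regularity, w.o.p. rule (A) holds at every $t\in[n_0,n_1]$ with $S_t\ge H$. Thus $\tau\le\tau'$ w.o.p., and Cauchy–Schwarz gives $\mathbb E\tau\le\mathbb E\tau'+o(1)$. Wald's identity and (R1), applied conditionally at time $n_0$, give

$$\mathbb E\tau'=T^\star\,\mathbb ES_{\tau'}=T^\star\big(\mathbb EH+\rho+o(1)\big).$$

Finally, $\mathbb ED_{n_0}=1/2-d/T^\star$. As in C.2, the mean of the $\log g$ term tends to $\Gamma_g(\theta,h)$ uniformly in $h$. This proves the bound.

All estimates are uniform in $(h,m)$. They are also locally uniform in $\theta$, except possibly the convergence of the mean overshoot, which is bounded by (R1). ∎

### C.4 Proof of Corollary 3.3

Necessity follows from Theorem 2.2, since $k$ is arbitrary.

For sufficiency, let $g_j^0=\min(g,j)\mathbf 1\{|u|,|w|\le j\}$. Choose a Lipschitz, compactly supported $g_j^1\ge0$ within $j^{-2}$ of $g_j^0$ in $L^1(\mathcal Z)$. The densities $p_h$ and $q_h$ are bounded by a constant $C$ that does not depend on $h$. Hence

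$$g_j=\frac{g_j^1+1/j}{1+1/j+C/j^2}$$

is a regular correction.

Replacing $g_j^1$ by $g_j^0$ changes $\log g_j$ by $O(1/j)$ in $L^1(p_h)$. On $\{|u|,|w|\le j\}$, we have $\log(g_j^0+1/j)\ge\log\min(g,j)$. Off this set, the left side equals $-\log j$, which is negligible because $p_h$ has Gaussian tails. The assumed inequality makes $k\log g$ integrable under $p_h$. Dominated convergence now gives, for all $h$ and $k$,

$$\liminf_j\int kT^\star\Gamma_{g_j}\,d\theta\ge\int kT^\star\Gamma_g\,d\theta .$$

Let compact intervals $I_j$ increase to $I$. Run the algorithm with $g_{j(\delta)}$, where $j(\delta)\to\infty$ so slowly that it is $\delta$-PAC and $\int_{I_{j(\delta)}}|\operatorname{err}_\delta|\,d\theta\to0$. Theorems 3.1 and 3.2 permit this choice, and the resulting family attains $r$. ∎

## D Proofs of Results in Section 4

### D.1 Proof of Theorem 4.1

Let $r\le d$ be attainable, and take $g$ from Corollary 3.3. Then $A(h):=\int p_h\log g\ge0$ for all $h$. If $\sup r<d$, then $\inf_hA(h)>0$.

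For $\kappa\in(0,1)$, put

$$\langle h\rangle=(1+|h|^2)^{1/2},\qquad F(h)=\kappa\langle h\rangle^\kappa,\qquad\Pi=e^{-F}.$$

The function $\Pi$ is integrable, and $|\nabla F|\le\kappa F/\langle h\rangle\le\kappa^2$. Let $p=\int p_h\Pi(h)\,dh$ and $q=\int q_h\Pi(h)\,dh$. By (2), $\int gq\le\int p$. With $\Psi(y)=y-1-\log y\ge0$, this gives

$$\int A\,\Pi\,dh+\int p\,\Psi(gq/p)\le\int p\log(p/q).\tag{12}$$

We bound the right side. Given $(\theta,u)$, set $x=\theta^2u$. Up to a common factor, $p$ and $q$ are the convolutions of $\Pi(\cdot-x)$ and $\Pi$ with the same Gaussian density. By data processing, their divergence is at most $\int\Pi\Delta$, where $\Delta(h)=F(h+x)-F(h)$.

Since $\int\Pi e^{-\Delta}=\int\Pi$ and $|\Delta|\le|x|$,

$$\int\Pi\Delta=\int\Pi\,(\Delta+e^{-\Delta}-1)\le\frac{e^{|x|}}2\int\Pi\Delta^2\le\frac{|x|^2e^{2|x|}}2\int\Pi\,|\nabla F|^2 .$$

The last step uses $\Delta^2\le|x|^2\int_0^1|\nabla F(h+sx)|^2ds$ and $\Pi(h)\le e^{|x|}\Pi(h+sx)$. Averaging over $(\theta,u)$ bounds the right side of (12) by $C\int\Pi|\nabla F|^2$, with $C$ independent of $\kappa$.

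In every dimension, this bound is at most $C\kappa^4\int\Pi$. Letting $\kappa\to0$ gives $\inf_hA(h)\le0$, which rules out $\sup r<d$.

For $d\le2$, the bound itself tends to zero. It vanishes for $d=0$. For $d=1$, it is at most $C\kappa^2\int F^2e^{-F}\langle h\rangle^{-2}dh=O(\kappa^2)$. For $d=2$, polar coordinates give

$$\int\Pi|\nabla F|^2\le2\pi\kappa\int_\kappa^\infty Fe^{-F}dF\le2\pi\kappa .$$

As $\kappa\to0$, we have $\Pi\to1$ boundedly. So $p$ and $q$ both converge pointwise to $f(\theta)$ times the standard Gaussian density of $u$. Fatou's lemma in (12) yields $\Psi(g)=0$, that is, $g=1$ almost everywhere. Therefore $\Gamma_g=0$, and $r\equiv d$ by continuity. ∎

### D.2 Proof of Theorem 4.2

Put $v=\theta^2+\theta^4$ and $W=h+\theta\xi+\theta^2U$, so that $W\sim\mathcal N(h,v\,\mathrm{Id})$. Both functions below satisfy $\mathbb Eg(\theta,U,w)=1$ for all $\theta$ and $w$, and hence (2).

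*Part 1.* Let $\hat h(w)=(1-(d-2)v/|w|^2)^+w$ be the positive-part James–Stein estimator. Set

$$B(\theta,w)=\frac{\theta^2}v\big(w-\hat h(w)\big),\qquad g(\theta,u,w)=\exp\big(u^\top B-|B|^2/2\big).$$

The function $B$ is bounded and Lipschitz, so $g$ is regular. Since $\mathbb E[U\mid W]=B^*:=\theta^2(W-h)/v$,

$$\Gamma_g=\frac12\mathbb E|B^*|^2-\frac12\mathbb E|B-B^*|^2=\frac{\theta^4}{2v}\big(d-\mathcal R(h/\sqrt v)\big).$$

This gives the stated price. It is below $d$ because $\mathcal R<d$ everywhere when $d\ge3$ (James and Stein, 1961; Baranchik, 1964).

*Part 2.* Let $M_s(w)=\mathbb E|w+\sqrt s\,\xi|^{2-d}$, and set

$$g(\theta,u,w)=M_{\theta^2}(w-\theta^2u)/M_v(w).$$

The function $M_1$ is smooth and radial, with $M_1(w)\ge c(1+|w|)^{2-d}$. By Newton's theorem, $|\nabla M_1(w)|=(d-2)|w|^{1-d}\,\mathbb P(|\xi|\le|w|)$. Hence $|\nabla\log M_1(w)|\le C/(1+|w|)$.

The scaling $M_s(w)=s^{1-d/2}M_1(w/\sqrt s)$ now shows that $\log M_s(w)$ is Lipschitz in $(s,w)$ for $s$ in compact subsets of $(0,\infty)$. Thus $g$ is regular.

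We have $\Gamma_g=E(\theta^2)-E(v)$, where $E(s)=\mathbb E\log M_s(h+\sqrt s\,\xi)$. As in George et al. (2006), the heat equation gives

$$E'(s)=\mathbb E\Big[\Big(\frac{\nabla^2M_s}{M_s}-\frac12|\nabla\log M_s|^2\Big)(h+\sqrt s\,\xi)\Big].$$

The Laplacian $\nabla^2M_s$ is a negative multiple of the $\mathcal N(0,s\,\mathrm{Id})$ density. So $E'<0$, and $\Gamma_g>0$ everywhere. At $h=0$, scaling gives $\Gamma_g=(d/2-1)\log(1+\theta^2)$. ∎

### D.3 Proof of Theorem 4.3

Let $N=\lceil\sqrt d\rceil$. Choose $s_1,\dots,s_N$ in the range of $\theta^4$ over $I$ so that each $\theta\in I$ has an index $j(\theta)$ with $|\theta^4-s_{j(\theta)}|\le C/\sqrt d$. Let $q^{(j)}$ be the average of $q_{h'}$ over $h'\sim\mathcal N(h,s_j\mathrm{Id})$, and let $q=N^{-1}\sum_jq^{(j)}$.

Take $g$ from Corollary 3.3. By (2), $\int gq\le1$. Jensen's inequality then gives

$$\frac12\int_If\,\theta^2(d-r)\,d\theta\le\int p_h\log g\le\int p_h\log\frac{p_h}q\le\log N+\int p_h\log\frac{p_h}{q^{(j(\theta))}}.$$

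Given $\theta$, the last divergence is the mutual information of $U$ and $W$ plus the divergence between the two marginals of $W$. It equals

$$\frac d2\log(1+\theta^2)+\mathrm{KL}\Big(\mathcal N\big(0,(\theta^2+\theta^4)\mathrm{Id}\big),\ \mathcal N\big(0,(\theta^2+s_{j(\theta)})\mathrm{Id}\big)\Big).$$

The second term is at most $C'd\,(\theta^4-s_{j(\theta)})^2\le C''$, with constants depending only on $I$. Since $\log N\le\frac12\log d+\log2$, multiplying by two proves the theorem. ∎
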